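# On the square-root gain from blocks in randomized multiple row-action methods for strictly feasible linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The randomized multiple row-action (RMR) method for $Ax\le b$ fixes a partition of the $m$ rows into $s$ blocks of size $\tau$, samples a block, and projects onto a residual-weighted sum of its violated inequalities. Its known rate gains nothing from $\tau$ if a block consists of nearly parallel rows. We study the true worst case when the rows have unit norm and the feasible region contains a ball of radius $\rho$ centered within distance $\kappa\rho$ of the initial point. For every partition and every stepsize $0<\alpha\le2$, we prove convergence in expectation at the rate $1-\alpha\sqrt\tau/(2m\kappa^2)$. A similar bound holds for the generalized method (GRMR) under a standard condition on its parameters. For fixed $1\le\alpha<2$ and $\delta>0$, the order $\sqrt\tau/(m\kappa^2)$ is sharp for the RMR method whenever $\tau$ is large and $s,\kappa\ge\tau^\delta$. For these stepsizes we also construct systems with boundedly many blocks and $\kappa=O(\log\tau)$ on which the RMR method needs $\Omega(\tau^{1/2-\delta})$ iterations per digit, whereas greedy selection within the same blocks needs $O(\log^2\tau)$.

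**Keywords:** linear feasibility; Kaczmarz method; multiple row-action method; block size; worst-case convergence rate

## 1. Introduction

Consider a consistent system of linear inequalities

$$Ax\le b,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and let $S$ be its feasible region. We assume throughout that the rows $a_i^T$ have unit norm and are divided, once and for all, into blocks $U_1,\dots,U_s$ of common size $\tau=m/s$.

The Kaczmarz method [1] projects onto one constraint at a time. Strohmer and Vershynin [2] proved a linear rate for random row selection, and Leventhal and Lewis [3] extended it to inequalities. There are two common ways to use several rows in one iteration. The sampling Kaczmarz–Motzkin method of De Loera et al. [4] projects onto the most violated sampled row; see also Renegar and Zhou [5]. Surrogate constraint methods, such as those of Yang and Murty [6], project onto a nonnegative combination of the violated rows.

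The RMR method of Song, Bao, Xing and Li [7] is of the second kind. With $r_U(x)=(A_Ux-b_U)^+$, its step on a block $U$ is

$$\Delta_U(x)=-\alpha\frac{\|r_U(x)\|^2}{\|A_U^Tr_U(x)\|^2}A_U^Tr_U(x),\tag{1.2}$$

and $\Delta_U(x)=0$ if $r_U(x)=0$. Following Morshed et al. [8], they also add a history term, which gives the GRMR method. In our normalization, Theorem 1 of [7] states that, for $0<\alpha<2$,

$$\mathbb E[d(x^k,S)^2]\le\Big(1-\frac{\alpha(2-\alpha)}{s\sigma^2L^2}\Big)^kd(x^0,S)^2,\qquad \sigma=\max_{j}\|A_{U_j}\|_2,\tag{1.3}$$

where $L$ is the Hoffman constant. Squared spectral norms also govern the block analyses of Needell and Tropp [9], Necoara [10], Necoara et al. [11] and, recently, Zhang et al. [12]. If a block consists of nearly parallel rows, then $s\sigma^2\approx m$, and (1.3) is no better than the single-row bound.

The experiments in [7] form blocks from consecutive rows, so nothing prevents such a partition. How much does a block gain under the worst partition? Without further assumptions it may gain nothing (Example 1). In this paper we answer the question for strictly feasible systems, assuming that

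$$B(\hat x,\rho)\subset S,\qquad x^0\notin S,\qquad\|x^0-\hat x\|\le R,\qquad\kappa:=R/\rho.\tag{1.4}$$

We call $T$ the *time constant* of a rate $(1-1/T)^k$. For fixed $\alpha$, the worst case of (1.3) under (1.4) is a time constant of order $m\kappa^2$. Our results are as follows.

- For every partition and $0<\alpha\le2$, the RMR method has time constant at most $2m\kappa^2/(\alpha\sqrt\tau)$ (Theorem 1). Theorem 2 gives a GRMR analogue under condition (3.5).
- For fixed $1\le\alpha<2$ and $\delta>0$, the order $m\kappa^2/\sqrt\tau$ is attained whenever $\tau$ is large and $s,\kappa\ge\tau^\delta$ (Theorem 4 and Corollary 1). This is the main result. It bounds the actual expected error from below at every iteration.
- Shuffling the rows once before partitioning improves on the square root when $\tau\gg n\log m$ and $s\gg1$ (Theorem 3).

The upper bounds localize the classical fact that a Fejér monotone sequence has finite length when the target set has interior [13, Proposition 5.10]. The lower bound uses a drift argument in the manner of Hajek [14]. To our knowledge, the square-root rate and the construction attaining it are new.

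Section 2 collects notation and two lemmas. Section 3 proves the upper bounds, Section 4 presents the worst-case examples, and Section 5 concludes.

## 2. Preliminaries and notations

We write $\|\cdot\|$ for the Euclidean norm, $B(y,\theta)$ for a closed ball, $P_S$ for the projection onto $S$, and $d(x,S)=\|x-P_S(x)\|$. The residual is $r(x)=(Ax-b)^+$, and $A_U$, $b_U$, $r_U$ denote the parts indexed by $U$. The vector $e_j$ is a coordinate vector, $\mathbf 1$ is the vector of ones, and $\mathbb E_k$ is expectation conditional on the first $k$ iterations. Since the rows have unit norm, $\sigma\le\sqrt\tau$.

**Lemma 1** (Hoffman [15])**.** *There is $L>0$ such that $d(x,S)\le L\|r(x)\|$ for all $x$.*

The first part of the next lemma is a case of Robinson's error bound [16].

**Lemma 2.** *Assume (1.4).*

1. *Every $x$ satisfies $d(x,S)\le\|x-\hat x\|\,\|r(x)\|_\infty/\rho$.*
2. *If $\|x-\hat x\|\le R$ and $0<t\le R$, there is a point $y$ with $B(y,t/\kappa)\subset S$ and $\|x-y\|\le d(x,S)+t$.*

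*Proof.* Let $c=\|r(x)\|_\infty$. Since $a_i^T\hat x-b_i\le-\rho$ for all $i$, the point $x+\frac{c}{c+\rho}(\hat x-x)$ is feasible, which proves part 1. For part 2, take $y=(1-t/R)P_S(x)+(t/R)\hat x$ and use the convexity of $S$. ∎

We put $L_*=\min\{L,\kappa\}$. By Lemmas 1 and 2, $d(x,S)\le L_*\|r(x)\|$ on $B(\hat x,R)$.

## 3. The RMR and GRMR methods and their convergence for arbitrary partitions

For unit rows and equal blocks, the sampling rule of [7] is uniform, and the method takes the following form.

> **Algorithm 1: The RMR method.**
> For $k=0,1,\dots$, pick a block $U$ uniformly from $U_1,\dots,U_s$, independently of the past. Set $\Delta^k=\Delta_U(x^k)$ and $x^{k+1}=x^k+\Delta^k$.

The analysis rests on the lengths of the steps rather than their squares.

**Lemma 3.** *Let $\alpha>0$. If $B(y,\theta)\subset S$ with $\theta\ge0$, then every step $\Delta=\Delta_U(x)$ satisfies*

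$$\langle\Delta,x-y\rangle\le-\|\Delta\|^2/\alpha-\theta\|\Delta\|.\tag{3.1}$$

*Moreover,*

$$\frac1s\sum_{j=1}^s\|\Delta_{U_j}(x)\|\ge\frac{\alpha\|r(x)\|}{s\sigma}.\tag{3.2}$$

*Proof.* Let $r_U\ne0$ and $a=A_U^Tr_U$. Every $y'\in S$ satisfies $\langle a,x-y'\rangle\ge\|r_U\|^2$, so $a\neq0$. Taking $y'=y+\theta a/\|a\|$ gives (3.1). Also $\|\Delta_U\|=\alpha\|r_U\|^2/\|a\|\ge\alpha\|r_U\|/\sigma$. Summing over the blocks gives (3.2). ∎

**Theorem 1.** *Assume (1.4) and $0<\alpha\le2$. For every partition, the RMR iterates converge almost surely to a point $x^\infty\in S$, and*

$$\mathbb E\|x^k-x^\infty\|\le2\kappa\Big(1-\frac1T\Big)^kd(x^0,S),\qquad T=\frac{2s\sigma L_*\kappa}{\alpha}\le\frac{2m\kappa^2}{\alpha\sqrt\tau}.$$

*Proof.* By (3.1), whenever $B(y,\theta)\subset S$,

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\theta\|\Delta^k\|.\tag{3.3}$$

Hence $d_k=d(x^k,S)$ is nonincreasing and all iterates lie in $B(\hat x,R)$.

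Let $\Gamma_k=\sum_{j\ge k}\|\Delta^j\|$ be the remaining length of the path. If $d_k>0$, apply Lemma 2 with $x=x^k$ and $t=d_k$, and sum (3.3) from $k$ onward. This gives

$$\Gamma_k\le\frac{(2d_k)^2}{2d_k/\kappa}=2\kappa d_k.$$

If $d_k=0$, the iteration has stopped and $\Gamma_k=0$. In either case the iterates have a limit, and $\|x^k-x^\infty\|\le\Gamma_k$.

By (3.2), with $H=s\sigma L_*$,

$$\mathbb E_k\|\Delta^k\|\ge\alpha d_k/H.\tag{3.4}$$

Therefore

$$\mathbb E\Gamma_{k+1}=\mathbb E\Gamma_k-\mathbb E\|\Delta^k\|\le\Big(1-\frac{\alpha}{2H\kappa}\Big)\mathbb E\Gamma_k,$$

and the rate follows from $\Gamma_0\le2\kappa d_0$. Finally, (3.4) gives $\mathbb Ed_k\to0$, so $x^\infty\in S$ almost surely. ∎

**Remark 1.** Even with $L_*$ in place of $L$, the time constant in (1.3) has order $s\sigma^2L_*^2$. For fixed $\alpha<2$, Theorem 1 divides this by a factor of order $\sigma L_*/\kappa$. It is thus the better rate when $\sigma L_*\gg\kappa$, and the improvement can have order $\sqrt\tau$.

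**Remark 2.** The proof uses only (3.1) and (3.4), and gives $T=2H\kappa/\alpha$. The *greedy block method*, which makes an $\alpha$-relaxed projection onto the most violated row of the sampled block, satisfies (3.1). By Lemma 2 it satisfies (3.4) with $H=s\kappa$. Its time constant is therefore at most $2s\kappa^2/\alpha$.

We next include the history term.

> **Algorithm 2: The GRMR method.**
> Set $z^{-1}=x^0$. For $k=0,1,\dots$, compute $\Delta^k$ as in Algorithm 1. Set $z^k=x^k+\Delta^k$ and $x^{k+1}=(1-\xi)z^k+\xi z^{k-1}$.

We assume that

$$0<\alpha\le2,\qquad-1<\xi<1,\qquad\alpha(1+\xi+2\xi^2)\le2(1+\xi)^2.\tag{3.5}$$

The last inequality is automatic for $0\le\xi<1$. For $\xi<0$ it is the usual condition for inertial Krasnoselskii–Mann iterations, with equality allowed [17, Eq. (18)]. The energy $V_k$ below is of the type used there.

**Theorem 2.** *Assume (1.4) and (3.5). For every partition, the GRMR iterates converge almost surely to a point $x^\infty\in S$, and*

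$$\mathbb E\|x^k-x^\infty\|\le4\kappa\Big(1-\frac1T\Big)^kd(x^0,S),\qquad T=\max\Big\{\frac{6(1+\xi)s\sigma L_*\kappa}{\alpha},\ \frac{9\kappa}{1-|\xi|}\Big\}.$$

*Proof.* Put $v^0=0$ and $v^{k+1}=z^k-z^{k-1}$, and define

$$w^k=x^k+\frac{\xi^2}{1+\xi}v^k,\qquad c_k=\frac{|\xi|\,\|v^k\|}{1+\xi},\qquad V_k(y)=(1+\xi)\big(\|w^k-y\|^2+c_k^2\big).$$

Then $v^{k+1}=\Delta^k-\xi v^k$, $w^{k+1}=w^k+\Delta^k/(1+\xi)$ and $\|w^k-x^k\|\le c_k$. Expanding the squares gives

$$V_{k+1}(y)-V_k(y)=2\langle\Delta^k,x^k-y\rangle+\frac{1+\xi^2}{1+\xi}\|\Delta^k\|^2+\frac{\xi^2(1-\xi)}{1+\xi}\big(2\langle\Delta^k,v^k\rangle-(1+\xi)\|v^k\|^2\big).$$

The last bracket is at most $\|\Delta^k\|^2/(1+\xi)$. The resulting coefficient of $\|\Delta^k\|^2$ is $(1+\xi+2\xi^2)/(1+\xi)^2\le2/\alpha$. By (3.1),

$$V_{k+1}(y)\le V_k(y)-2\theta\|\Delta^k\|\qquad\text{whenever }B(y,\theta)\subset S.\tag{3.6}$$

Taking $y=\hat x$ shows that $\|w^k-\hat x\|^2+c_k^2\le R^2$. Thus $\|x^k-\hat x\|\le\sqrt2R$, and (3.4) holds with $H=\sqrt2s\sigma L_*$.

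Define $d_k$ and $\Gamma_k$ as before. Apply Lemma 2 at $w^k$ with $t=(d(w^k,S)^2+c_k^2)^{1/2}\le R$; if $t=0$, the iteration has stopped. Summing (3.6) and using $t\le d_k+2c_k$ gives

$$\Gamma_k\le2\kappa(1+\xi)t\le2\kappa(1+\xi)d_k+4\kappa|\xi|\,\|v^k\|.$$

Hence $\Psi_k=\Gamma_k+\frac12|\xi|\|v^k\|$ satisfies

$$\Psi_k\le2\kappa(1+\xi)d_k+\tfrac92\kappa|\xi|\|v^k\|,\qquad\Psi_k-\Psi_{k+1}\ge\tfrac12\|\Delta^k\|+\tfrac12(1-|\xi|)|\xi|\|v^k\|.$$

Together with (3.4), these imply $\mathbb E\Psi_{k+1}\le(1-1/T)\mathbb E\Psi_k$.

Since $\Gamma_0<\infty$, the sequence $w^k$ converges and $v^k\to0$. Moreover, $\|x^k-x^\infty\|\le2\Psi_k/(1+\xi)$ and $\Psi_0\le2\kappa(1+\xi)d_0$. Feasibility of the limit follows as in Theorem 1. ∎

A single shuffle of the rows can improve the constant $H$ in (3.4).

**Theorem 3.** *Choose the partition uniformly at random and keep it fixed. Let $D=\lceil(n+3)\log_2(m+1)\rceil$. With probability at least $1-1/m$, the conclusion of Theorem 1 holds, for all $x^0$ satisfying (1.4) and all $0<\alpha\le2$, with*

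$$T=2\kappa^2(2\sqrt m+s\sqrt D)/\alpha.$$

*Proof.* Consider the sets $V=\{i:a_i^Tx-b_i>t\}$, where $(x,t)\in\mathbb R^{n+1}$. Increasing $t$ slightly shows that each arises from an open cell of an arrangement of $m$ hyperplanes. There are therefore at most $(m+1)^{n+1}$ of them.

For fixed $V$ and $j$, Hoeffding's comparison of sampling with and without replacement [18, Theorem 4] gives $\mathbb E\,2^{|V\cap U_j|}\le e^{|V|/s}$. By Markov's inequality and a union bound, with probability at least $1-1/m$ all such sets and all blocks satisfy

$$|V\cap U|\le2|V|/s+\min\{D,|V\cap U|\}.$$

Integrating over $t>0$, and applying Cauchy–Schwarz to the $D$ largest entries of $r_U$, gives $\|r_U\|_1\le2\|r\|_1/s+\sqrt D\|r_U\|$.

Now $\|\Delta_U\|\ge\alpha\|r_U\|^2/\|r_U\|_1\ge\alpha\|r_U\|_1/\tau$. Use the first bound on the block containing the largest residual, and the second on all blocks. This yields

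$$\mathbb E_k\|\Delta^k\|\ge\alpha\max\Big\{\frac{\|r\|_\infty^2}{2\|r\|_1+s\sqrt D\|r\|_\infty},\ \frac{\|r\|_1}{m}\Big\}\ge\frac{\alpha\|r\|_\infty}{2\sqrt m+s\sqrt D}.$$

The last step distinguishes whether $\|r\|_1\le\sqrt m\|r\|_\infty$. Lemma 2 and Remark 2 complete the proof. ∎

## 4. Worst-case examples

### 4.1. A system with empty interior

**Example 1.** Let $n=2$, $\alpha=1$ and $\tau=2w+2$ with $w\ge2$. The first block contains $w$ copies of each of $\pm x_1\le0$ and one copy of each of $\pm x_2\le0$. All other rows are $x_2\le2$. Then $S=\{0\}$ and $d(x,S)\le\sqrt2\|r(x)\|_\infty$.

Starting from $x^0=(w^{-1/2},1)$, each visit to the first block maps $(x_1,x_2)$ to $\frac{w-1}{w+1}(-x_1,x_2)$. Consequently,

$$\mathbb E\,d(x^k,S)=(1-4/m)^kd(x^0,S),$$

whatever the block size. Thus an error bound alone does not yield any gain from blocks.

### 4.2. Strictly feasible systems

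Fix $1\le\alpha<2$ and put $G=\lceil384/(2-\alpha)\rceil$. We have not optimized the numerical constants.

**Theorem 4.** *Let $p\ge1$ and $q\ge G^2$ be integers. Suppose that the integers $s,\tau$ and the number $\kappa\ge1$ satisfy*

$$s\ge q,\qquad\tau\ge2(G^7q^2)^p,\qquad\kappa^2\ge6G^5(p+1)q\big(G+\log_2(q^p\kappa^2)\big).\tag{4.1}$$

*Then there are a system in $\mathbb R^{2p+2}$ with $s$ blocks of $\tau$ unit rows, and a point $x^0$ satisfying (1.4) with this $\kappa$, such that the RMR iterates obey*

$$\mathbb E\,d(x^k,S)\ge\frac12\Big(1-\frac{3G(p+1)}{s\,q^p\kappa^2}\Big)^kd(x^0,S)\qquad\text{for all }k\ge0.$$

The system consists of $p+1$ weakly coupled thin wedges. One block contains one side of each wedge, with rapidly increasing multiplicities. A visit to this block essentially repairs only the most heavily repeated violated row, and other blocks soon violate that row again. The row with the largest residual is therefore repaired only with probability $q^{-p}$ per round. The coupling keeps the small residuals from dying out.

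**Example 2.** Set

$$W=G^7q^2,\qquad\epsilon=\frac{6(p+1)}{\kappa^2},\qquad N=G+\log_2(q^p\kappa^2).$$

By (4.1),

$$N\ge G,\qquad N\epsilon q\le G^{-5},\qquad4p\,2^{-N}\le\epsilon q^{-p}.\tag{4.2}$$

Indices $j$ run over $0,\dots,p$, and terms with an index outside this range are omitted.

Let $M$ be the symmetric tridiagonal matrix with diagonal entries $\epsilon$ and off-diagonal entries $-\epsilon/G$. Its eigenvalues lie between $\epsilon(1-2/G)$ and $\epsilon(1+2/G)$. Write $I-M=CC^T$, where $C$ is the lower bidiagonal Cholesky factor. The recursion

$$C_{00}^2=1-\epsilon,\qquad C_{j+1,j}=\frac{\epsilon}{GC_{jj}},\qquad C_{j+1,j+1}^2=1-\epsilon-C_{j+1,j}^2$$

shows that $\frac12\le C_{jj}\le1$ and $0<C_{j+1,j}\le2\epsilon/G$. Also $\|C\|_2\le1$.

In $\mathbb R^{p+1}\times\mathbb R^{p+1}$ define

$$u_j=(-C^Te_j,\ M^{1/2}e_j),\qquad\bar u_j=(e_j,0).$$

Each of these two families is orthonormal. The blocks are as follows.

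- The *main block* contains $W^j$ copies of $u_j^Tx\le0$ for each $j$.
- Each of $q-1$ *return blocks* contains one copy of $\bar u_j^Tx\le0$ for each $j$.
- All remaining places, in these and the other $s-q$ blocks, contain the redundant row $\bar u_0^Tx\le\kappa$.

This is possible because $\sum_jW^j\le2W^p\le\tau$.

The point $\hat x=(-\mathbf 1,-M^{-1/2}(\mathbf 1+C\mathbf 1))$ satisfies $u_j^T\hat x=\bar u_j^T\hat x=-1$. Hence $B(\hat x,1)\subset S$. Furthermore,

$$\|\hat x\|^2\le(p+1)\Big(1+\frac{4}{\epsilon(1-2/G)}\Big)\le\frac{5(p+1)}{\epsilon}<\kappa^2.$$

Take $x^0=(0,M^{-1/2}f^0)$ with $f^0_j=c\,(Gq)^{-j}$, where $c>0$ is so small that $\|x^0-\hat x\|\le\kappa$. Then (1.4) holds with $\rho=1$ and $R=\kappa$. The iterates stay in $B(\hat x,\kappa)$, so the redundant rows are never violated. This completes the construction.

Write a point as $x=(-\zeta,y)$ and put $f=M^{1/2}y$. Then

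$$\bar u_j^Tx=-\zeta_j,\qquad r_j:=u_j^Tx=f_j+(C\zeta)_j,$$

where $r_j$ now denotes a signed residual. A step on the main block has the form $x\mapsto x-\sum_j\lambda_ju_j$, with

$$\lambda_j=\alpha tW^jr_j^+,\qquad t=\frac{\sum_jW^j(r_j^+)^2}{\sum_jW^{2j}(r_j^+)^2}.\tag{4.3}$$

It maps $(r,f,\zeta)$ to $(r-\lambda,\ f-M\lambda,\ \zeta-C^T\lambda)$. A step on a return block leaves $f$ unchanged and replaces each negative $\zeta_j$ by $(\alpha-1)|\zeta_j|$.

A *cycle* begins when the main block is picked and ends at the next pick of a return block. Between cycles $\zeta\ge0$, and the iterate does not move. The number $\nu$ of main steps in a cycle satisfies $\mathbb P(\nu\ge i)=q^{1-i}$.

Let $\Lambda$ be the sum of the vectors $\lambda$ over a cycle, and mark values at its end by a prime. Thus $f'=f-M\Lambda$. Define

$$K=\frac G{64},\qquad\pi_j=q^{j-p},\qquad\ell_j=\frac{\Lambda_j}{f_j},\qquad g_j=Gq\frac{f_j}{f_{j-1}}\quad(j\ge1).$$

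Call a point *admissible* if $f>0$, $0\le\zeta\le Kf$, and $1/G\le g_j\le G$ for all $j\ge1$.

**Lemma 4.** *For a cycle starting at an admissible point,*

$$0\le\ell_j\le G/16,\qquad\pi_j\le\mathbb E\ell_j\le G\pi_j/16.\tag{4.4}$$

*Moreover, $f'>0$ and $0\le\zeta'\le Kf'$.*

*Proof.* Admissibility gives $q\le f_{j-1}/f_j\le G^2q$. By (4.2), $C_{j,j-1}\zeta_{j-1}\le f_j$. At the start of the cycle we therefore have

$$f_j\le r_j\le2f_j+\zeta_j\le Gf_j/48.\tag{4.5}$$

In particular, $r_j\le G^3q\,r_{j+1}$, and so $W^jr_j^2\le W^{j+1}r_{j+1}^2/G$.

We claim that, for $J=p,p-1,\dots,0$, the residuals $\tilde r$ just before main step number $p+1-J$ satisfy

$$\tilde r_j\le0\quad(j>J),\qquad r_j/2\le\tilde r_j\le r_j\quad(j\le J).$$

This is clear for $J=p$. If it holds for $J$, then $\sum_{j<J}W^j\tilde r_j^2\le\frac4{G-1}W^J\tilde r_J^2$. By (4.3) and the choice of $G$,

$$1\le\alpha tW^J\le\alpha\Big(1+\frac4{G-1}\Big)\le2.$$

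Hence $\tilde r_J\le\lambda_J\le2\tilde r_J$, while $\lambda_j\le2W^{j-J}r_j$ for $j<J$. These smaller decrements of $r_j$ total at most $4r_j/W\le r_j/2$, which proves the claim. After $p+1$ main steps, further main steps do nothing.

If $\nu\ge p+1-j$, an event of probability $\pi_j$, it follows that $r_j\le\Lambda_j\le2r_j$. If $\nu=p+1-j-l$ with $l\ge1$, an event of probability at most $q^l\pi_j$, then $\Lambda_j\le4W^{-l}r_j$. Since $4\sum_{l\ge1}(q/W)^l\le1$, we obtain

$$0\le\Lambda_j\le2r_j,\qquad\pi_jr_j\le\mathbb E\Lambda_j\le3\pi_jr_j.$$

With (4.5), this proves (4.4). Also $f_j'\ge f_j-\epsilon\Lambda_j>0$.

It remains to bound $\zeta'$. The number $\chi_j=(C^T\Lambda)_j$ satisfies

$$\Lambda_j/2\le\chi_j\le2r_j+f_j\le5f_j+2\zeta_j.$$

If $\chi_j\le\zeta_j$, then $\zeta_j'=\zeta_j-\chi_j\le Kf_j-\Lambda_j/2\le Kf_j'$. Otherwise, since $(2-\alpha)K\ge6$,

$$\zeta_j'=(\alpha-1)(\chi_j-\zeta_j)\le(\alpha-1)(5+K)f_j\le(K-1)f_j\le Kf_j'.$$

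In both cases the last inequality uses $\epsilon G^2\le1$. ∎

To control the ratios $g_j$ for all time, we introduce

$$\Phi=\sum_{j=1}^p\Big[(g_j/G)^N+(Gg_j)^{-N}\Big],\qquad h=f_0(1-\Phi)^+,\qquad\mu=\tfrac12G\epsilon q^{-p}.$$

**Lemma 5.** *For a cycle starting at an admissible point, $\mathbb Eh'\ge(1-\mu)h$. If $h'>0$, the cycle ends at an admissible point.*

*Proof.* The second assertion follows from Lemma 4, because $\Phi'<1$ forces $1/G<g_j'<G$.

From $f'=f-M\Lambda$ we get $f_j'=f_j(1+\epsilon X_j)$, where

$$X_j=P_j-\ell_j,\qquad P_j=\frac q{g_j}\ell_{j-1}+\frac{g_{j+1}}{G^2q}\ell_{j+1}.$$

Put $Z_j=P_j+\ell_j\ge|X_j|$. By (4.4),

$$Z_j\le qG^2/8,\qquad\mathbb EZ_j\le G^2\pi_j/8.$$

Now fix $j\ge1$. Again by (4.4),

$$\frac{\pi_j}{g_j}\le\mathbb EP_j\le\frac{G\pi_j}{16}\Big(\frac1{g_j}+\frac1G\Big).$$

Since $q\ge G^2$, we also have $\mathbb E|X_{j-1}|\le\pi_j/8$. It follows that

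$$\mathbb E(X_j-X_{j-1})\le-\tfrac{11}{16}\pi_j\ \text{ if }g_j\ge G/2,\qquad\mathbb E(X_j-X_{j-1})\ge\tfrac{11}{16}\pi_j\ \text{ if }g_j\le2/G.\tag{4.6}$$

Let $Z=Z_j+Z_{j-1}$ and $Y=\log(g_j'/g_j)$. Then $Z\le qG^2/4$ and $\mathbb EZ^2\le qG^4\pi_j/16$. The inequality $|\log(1+u)-u|\le u^2$ for $|u|\le\frac12$ gives

$$|Y-\epsilon(X_j-X_{j-1})|\le\epsilon^2Z^2,\qquad N|Y|\le2N\epsilon Z\le\tfrac12.$$

Using $e^u\le1+u+u^2$ for $|u|\le1$, and then (4.2), we obtain

$$\begin{aligned}\mathbb Ee^{\pm NY}&\le1\pm N\epsilon\,\mathbb E(X_j-X_{j-1})+5N^2\epsilon^2\,\mathbb EZ^2\\&\le1\pm N\epsilon\,\mathbb E(X_j-X_{j-1})+\tfrac3{16}N\epsilon\pi_j.\end{aligned}\tag{4.7}$$

Consider any one of the $2p$ terms $\phi$ of $\Phi$. If $\phi\ge2^{-N}$, the corresponding case of (4.6) applies. Then (4.7) gives

$$\mathbb E\phi'\le(1-N\epsilon\pi_j/2)\phi\le(1-\mu)\phi.$$

If $\phi<2^{-N}$, then $\phi'\le e^{1/2}\phi\le2^{1-N}$. Summing over the terms and using (4.2) gives

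$$\mathbb E\Phi'\le(1-\mu)\Phi+\epsilon q^{-p}.$$

Finally, $f_0'\ge f_0(1-\epsilon\ell_0)$ and $0\le(1-\Phi')^+\le1$. Thus $h'\ge f_0(1-\Phi'-\epsilon\ell_0)$, and

$$\mathbb Eh'\ge f_0\Big(1-(1-\mu)\Phi-\big(1+\tfrac G{16}\big)\epsilon q^{-p}\Big)\ge(1-\mu)f_0(1-\Phi).$$

Since also $h'\ge0$, the lemma follows. ∎

*Proof of Theorem 4.* Let $x^{(i)}$ be the point at the end of cycle $i$, with $x^{(0)}=x^0$. Put $h_i=h(x^{(i)})$ if $x^{(0)},\dots,x^{(i)}$ are all admissible, and $h_i=0$ otherwise. Initially $\zeta=0$ and $g_j=1$, so $x^0$ is admissible and $h_0\ge\frac34f_0^0$. By Lemma 5,

$$\mathbb Eh_i\ge\tfrac34(1-\mu)^if_0^0.$$

The vector $u_0+C_{00}\bar u_0=(0,M^{1/2}e_0)$ has norm $\sqrt\epsilon$. Its inner product with $x$ equals $f_0$, which is therefore nonpositive on $S$. Hence $d(x,S)\ge f_0/\sqrt\epsilon$. On the other hand, $0\in S$, so $d(x^0,S)\le\|x^0\|\le\frac32f_0^0/\sqrt\epsilon$. Consequently,

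$$\mathbb E\,d(x^{(i)},S)\ge\tfrac12(1-\mu)^id(x^0,S).\tag{4.8}$$

To pass from cycles to iterations, let $\omega_i$ count the iterations after the end of cycle $i-1$, up to and including the first pick of cycle $i$. The $\omega_i$ are independent geometric variables with parameter $1/s$. They are independent of the numbers of main steps in the cycles, and hence of the points $x^{(i)}$.

The variable $I=\max\{i\ge0:\omega_1+\dots+\omega_i\le k\}$ is binomial with parameters $k$ and $1/s$. Cycle $I+1$ has not begun within the first $k$ iterations. Since the distance to $S$ is nonincreasing, $d(x^k,S)\ge d(x^{(I)},S)$. By (4.8),

$$\mathbb E\,d(x^k,S)\ge\tfrac12\,\mathbb E\big[(1-\mu)^I\big]\,d(x^0,S)=\tfrac12(1-\mu/s)^kd(x^0,S).$$

Substituting $\mu=3G(p+1)/(q^p\kappa^2)$ completes the proof. ∎

**Corollary 1.** *Fix $1\le\alpha<2$ and $0<\delta<1/2$. The following hold for all sufficiently large $\tau$, with constants depending only on $\alpha$ and $\delta$.*

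1. *For all $s,\kappa\ge\tau^\delta$, there is a system in dimension $2\lceil1/\delta\rceil+2$, satisfying (1.4), on which the RMR method obeys*
$$\mathbb E\,d(x^k,S)\ge\frac12\Big(1-\frac{c_1\sqrt\tau}{m\kappa^2}\Big)^kd(x^0,S)\qquad(k\ge0).$$
2. *There is a system satisfying (1.4), with $s=O(1)$, $n=O(\log\tau)$ and $\kappa=O(\log\tau)$, on which the RMR method obeys*
$$\mathbb E\,d(x^k,S)\ge\tfrac12\big(1-\tau^{\delta-1/2}\big)^kd(x^0,S)\qquad(k\ge0).$$
*On the same system and partition, the greedy block method has time constant $O(\log^2\tau)$.*

*Proof.* For part 1, take $p=\lceil1/\delta\rceil$ and let $q$ be the largest integer with $2(G^7q^2)^p\le\tau$. For large $\tau$ we have $q\ge G^2$, and $q^p$ is at least a constant multiple of $\sqrt\tau$. Also $q\le\tau^{\delta/2}\le\min\{s,\sqrt\kappa\}$. The right side of the last condition in (4.1) is therefore $O(\sqrt\kappa\log\kappa)$, and Theorem 4 applies.

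For part 2, fix $q\ge G^2$ so large that $\log q/\log(G^7q^2)\ge(1-\delta)/2$. Take $s=q$, and let $p$ be the largest integer with $2(G^7q^2)^p\le\tau$. Then $p=O(\log\tau)$, and $q^p$ is at least a constant multiple of $\tau^{(1-\delta)/2}$. Condition (4.1) holds with $\kappa=c_2\log\tau$ for a large constant $c_2$. Apply Theorem 4 and Remark 2. ∎

**Remark 3.** The slowdown is caused by the partition. If $\tau\le s$, Theorem 3 shows that shuffling the systems of part 1 reduces their time constant from order $s\kappa^2\sqrt\tau$ to $O(s\kappa^2\sqrt{\log m})$, with probability at least $1-1/m$.

## 5. Conclusions

For strictly feasible systems with unit rows and equal blocks, the RMR method has time constant $O(m\kappa^2/\sqrt\tau)$ under every partition, for fixed $0<\alpha\le2$. This order is exact for fixed $1\le\alpha<2$ when $\tau$ is large and $s,\kappa\ge\tau^\delta$. It is the geometric mean of the single-row bound $m\kappa^2$ and the greedy block bound $m\kappa^2/\tau$. The GRMR method satisfies the same upper bound for fixed parameters in (3.5). Our lower bound does not cover $\alpha<1$, $\xi\ne0$, or fewer than $G^2$ blocks, and we have not determined the worst case in those settings.
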